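# Approximability of Submodular Cost Allocation: Comparable Separation Costs and a Four-Way Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In Minimum Submodular Cost Allocation (MSCA), $n$ elements are divided among $k$ labels, each with its own non-negative submodular cost. Write the cost of label $i$ as $g_i+h_i$, where the assignment cost $g_i$ is monotone and the separation cost $h_i$ need not be. Ene and Vondrák showed that any finite approximation is NP-hard when three separation costs are unrelated, and gave an $O(k\log n)$-approximation when all of them coincide.

We classify the cases in between. Fix $k\ge3$ and a preorder on the labels, and require $h_i\le h_j$ whenever $i\preceq j$. For modular assignment costs, the best polynomial-time ratio in the value oracle model is constant, $\tilde\Theta(\sqrt n)$ or $\tilde\Theta(n)$, or else every finite ratio is NP-hard. The last case occurs exactly when no label can be removed so as to leave the others pairwise comparable. For monotone submodular assignment costs the same criterion holds. There we determine the exponent of $n$ for all preorders outside one family, for which it lies between $2/3$ and $3/4$. Finally, for $h_1\le\dots\le h_k$ and modular assignment costs we obtain ratio $2^{k+1}$, and show that for $k\ge4$ it is Unique-Games-hard to beat $2^{k-3}$.

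## 1 Introduction

A labeling problem typically charges for two things: giving an element a label that suits it badly, and separating elements that belong together. Multiway Cut and Uniform Metric Labeling [11] are standard examples. The following problem, introduced by Chekuri and Ene [1], abstracts both kinds of cost.

**Minimum Submodular Cost Allocation (MSCA).** The input consists of submodular functions $f_1,\dots,f_k:2^V\to\mathbb R_+$, where $|V|=n$. We seek a labeling $\ell:V\to[k]$ whose classes $A_i=\ell^{-1}(i)$ minimize $\sum_i f_i(A_i)$.

For monotone functions, the problem has an $O(\log n)$-approximation [19] and a $k/2$-approximation [14] (see also [16]). Chekuri and Ene extended the logarithmic bound to $f_i=g_i+h$, with $g_i$ monotone and $h$ symmetric. Ene and Vondrák [5] obtained $O(k\log n)$ without the symmetry. Their simplex-coloring conjecture, proved by Mirzakhani and Vondrák [13], implies that a ratio below $k-1$ is Unique-Games-hard in that setting. They also showed that, for three unrelated non-monotone functions, it is NP-hard even to recognize instances of optimum zero.

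In the positive results, every label pays for its boundary in the same way. In the negative one, the boundary costs have nothing in common. Many natural objectives are of neither kind. Labels may weight a common cut function differently, some labels may respect more constraints than others, or only two labels may have non-monotone costs. The following problem covers these cases and both extremes.

**Ordered MSCA.** Fix a preorder $\preceq$ on $[k]$. The input is an MSCA instance with $f_i=g_i+h_i$. Each *assignment cost* $g_i$ is monotone submodular, each *separation cost* $h_i$ is submodular, and $h_i(A)\le h_j(A)$ for all $A$ whenever $i\preceq j$.

All functions are non-negative, vanish on $\emptyset$, and are given by value oracles. Algorithms may be randomized, in which case ratios refer to expected cost. We say that a ratio is *necessary* if no algorithm making polynomially many queries does better, whatever its running time. Throughout, $k\ge3$ is fixed, and $O(\cdot)$ may hide dependence on $k$.

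**Our Results.** Labels $i,j$ are *equivalent* if $i\preceq j\preceq i$. We write $i\parallel j$ if they are incomparable. A *chain* is a set of pairwise comparable labels. Every preorder has exactly one of four types.

- **Type I.** All but two labels form a chain, and every label of this chain is $\preceq$ both of the remaining two.
- **Type II.** There are a label $z$ and a set $Q$ of at least two equivalent labels, incomparable with $z$. The other labels, called *lower labels*, form a possibly empty chain lying below $z$ and $Q$.
- **Type III.** Removing some label leaves a chain, but the preorder is not of type I or II.
- **Type IV.** No label can be removed so as to leave a chain.

Our main result is that the type determines the approximability.

**Theorem 1.** *Consider Ordered MSCA with modular assignment costs.*

1. *In type I there is a polynomial-time $2^{k+1}$-approximation.*
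2. *In type II there is a polynomial-time $O(\sqrt n)$-approximation, and $\Omega(\sqrt{n/\log n})$ is necessary.*
3. *In type III there is a polynomial-time $kn$-approximation, and $\Omega(n/\log^3n)$ is necessary.*
4. *In type IV it is NP-hard to decide whether the optimum is zero, even if every $h_i$ is a directed cut function.*

All four cases occur with three labels. The condition $h_1\le h_2\le h_3$ gives type I. If $h_3$ is unrestricted, then $h_1=h_2$ gives type II, $h_1\le h_2$ gives type III, and no condition at all gives type IV.

Call the preorder *flat* if $k-1$ labels are equivalent and are $\preceq$ the remaining label. Flat preorders have type I and include the common separation cost of [5].

**Theorem 2.** *Consider Ordered MSCA with monotone submodular assignment costs. Parts 3 and 4 of Theorem 1 still hold. The other preorders satisfy the following bounds.*

| Preorder | Polynomial-time ratio | Necessary ratio |
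|---|---|---|
| flat | $4k$ | |
| type I, not flat | $O(\sqrt n)$ | $\Omega(\sqrt{n/\log n})$ |
| type II, no lower labels | $O(\sqrt n)$ | $\Omega(\sqrt{n/\log n})$ |
| type II, with lower labels | $O(n^{3/4})$ | $\Omega((n/\log n)^{2/3})$ |

Thus a constant ratio is possible exactly for the flat preorders. We do not know the exponent in the last row, but the bounds show that it differs from all those in Theorem 1.

The exponential factor in type I cannot be avoided.

**Theorem 3.** *Let $k\ge4$ and $\varepsilon>0$. It is Unique-Games-hard to approximate Ordered MSCA within $2^{k-3}-\varepsilon$ when the assignment costs are modular and $h_1\le\dots\le h_k$ are weighted directed cut functions.*

The recently announced proof of the Unique Games Conjecture [15] would make this an NP-hardness result.

**Techniques.** The rounding behind types I and II treats the fractional assignment of an element as a weighted vote among the labels, and picks the *lowest label whose vote can matter*. The nearly linear lower bound uses logarithmically many layers of AND gates, joined by non-monotone functions that hide a solution whose density decays geometrically.

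Several ingredients come from earlier work.

- Hiding a random set in a truncated cardinality function is due to Svitkina and Fleischer [18] and Goemans et al. [7]. Our $\sqrt n$ instance encodes the parallel-paths example of Jegelka and Bilmes [10].
- The type IV gadget is the indicator construction of constraint satisfaction [9], analyzed through decisive sets as in Arrow's theorem.
- Bounding a submodular function through unions and intersections of minimizers appears in [4].
- Treating large and small fractional values separately is a familiar device for covering problems (see, e.g., [3]). Rounding by cumulative sums was used for metric labeling in [2].

**Organization.** Section 2 proves the lower bounds in Theorems 1 and 2, and Section 3 gives the algorithms. Section 4 proves Theorem 3. Elementary facts are collected in Appendix A.

## 2 Hardness of Ordered MSCA

A *term of type $w$* is a non-negative submodular function, vanishing on $\emptyset$, that is added to $h_i$ for every $i\succeq w$. Separation costs assembled from such terms always respect the preorder.

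An *arc $(u,v)$ of type $w$* is the term that charges a given weight when $u\in A$ and $v\notin A$. It is free precisely when
$$\ell(u)\succeq w\ \Longrightarrow\ \ell(v)=\ell(u).$$
We also give vertices *lists* of labels, enforced by a modular charge on every label outside the list.

### 2.1 NP-hardness for Type IV

In type IV, no single label covers all incomparable pairs. A graph without a vertex cover of size at most one contains a triangle or two disjoint edges. Hence there is a set $S$ consisting either of three pairwise incomparable labels or of two disjoint incomparable pairs.

Define a gadget on the vertex set $S^3$. The list of $t=(t_1,t_2,t_3)$ is $\{t_1,t_2,t_3\}$. For each $w\in S$, put an arc of type $w$ from $t$ to $t'$ whenever $t'_p=t_p$ at all positions $p$ with $t_p\succeq w$. Lists and arcs have unit weight.

**Lemma 4.** *The labelings of the gadget with cost zero are exactly the three projections $t\mapsto t_p$.*

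*Proof.* Projections violate no list and no arc. Conversely, let $\ell$ have cost zero. The arcs give the following property.

$(*)$ If $\ell(t)=w$, then altering entries of $t$ that are not $\succeq w$ does not change the label.

Call $T\subseteq[3]$ *decisive for $w$* if every triple equal to $w$ on $T$ has label $w$. Decisive sets for distinct labels must intersect. Moreover, if $u\parallel w$, then for every $T$ either $T$ is decisive for $u$ or $[3]\setminus T$ is decisive for $w$. To see this, apply $(*)$ to the triple equal to $u$ on $T$ and to $w$ elsewhere.

Suppose that $\{p\}$ is decisive for some label $u$. Take an incomparable pair in $S$ that avoids $u$. The set $[3]\setminus\{p\}$ is decisive for neither member of this pair, so $\{p\}$ is decisive for both. After at most two applications of this step, $\{p\}$ is decisive for all of $S$. Thus $\ell$ is a projection.

Suppose instead that no singleton is decisive. Every label of $S$ has an incomparable partner, so every pair of positions is decisive for every label. Let $t$ have three distinct entries, and put $w=\ell(t)$. If some entry is not $\succeq w$, overwrite it with the other entry different from $w$. The label is still $w$ by $(*)$, although the two equal entries force a different label. This is impossible, so any three labels of $S$ include one that is $\preceq$ the other two.

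This rules out three pairwise incomparable labels. For pairs $a\parallel b$ and $c\parallel d$, the triple $\{a,b,c\}$ gives $c\preceq a$, and $\{a,c,d\}$ gives $a\preceq d$. This contradicts $c\parallel d$. ∎

**Theorem 5.** *In type IV, it is NP-hard to decide whether the optimum is zero, for modular assignment costs and directed cut functions.*

*Proof.* We reduce from Monotone 1-in-3 SAT [17], which asks for an assignment making exactly one variable true in each of a given list of triples. Fix distinct $a,b\in S$. Create a vertex with list $\{a,b\}$ for each variable. For each clause take a copy of the gadget, and identify $(a,b,b)$, $(b,a,b)$ and $(b,b,a)$ with its three variables. By Lemma 4, a labeling of the variables extends at cost zero if and only if every clause has exactly one variable labeled $a$. ∎

### 2.2 Hiding a Cheap Solution

Let $X$ and $Y$ be disjoint sets, with $Y$ divided into groups. A random set $R\subseteq Y$ is *$p$-sparse* if it has at most one element in each group, the groups are independent, and each element lies in $R$ with probability at most $p$. For $p\le2/3$, a *companion* of $R$ is a random set $K\subseteq X$, independent of $R$, that contains each element independently with probability $3p/2$.

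For $I\subseteq X$, $J\subseteq Y$ and positive integers $N,\beta$, define
$$\varphi(J)=\min\{|J|,N\},\qquad \varphi^*(J)=\min\{|J|,\ |J\setminus R|+\beta,\ N\},$$
$$\psi(I,J)=\min\{|I|,|J|\},\qquad \psi^*(I,J)=\min\{|I|,\ |I\cap K|+|J\setminus R|+\beta,\ |J|\}.$$

We turn $\varphi$ and $\varphi^*$ into functions of $A\subseteq V$ by taking $J=A\cap Y$. For $\psi$ and $\psi^*$ we take either $(I,J)=(A\cap X,Y\setminus A)$ or $(I,J)=(X\setminus A,A\cap Y)$. All these functions vanish at $A=\emptyset$ and are submodular by Proposition 18. The first two are monotone. Note that
$$\varphi^*(R)\le\beta\qquad\text{and}\qquad\psi^*(X\setminus K,R)\le\beta.$$

**Lemma 6.** *Let $R$ be $p$-sparse, and fix $I$ and $J$. If $K$ is a companion of $R$, then $\Pr[\psi^*(I,J)\ne\psi(I,J)]\le e^{-\beta/7}$. If $pN\le\beta/2$, then $\Pr[\varphi^*(J)\ne\varphi(J)]\le e^{-\beta/7}$.*

*Proof.* For sets $I'\subseteq X$ and $J'\subseteq Y$ of size $s$, independence gives
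$$\mathbb E\,(3/2)^{|J'\cap R|}\le e^{ps/2},\qquad \mathbb E\,(2/3)^{|I'\cap K|}=(1-p/2)^s\le e^{-ps/2}.$$

Take $s=\psi(I,J)$, and fix $I'\subseteq I$ and $J'\subseteq J$ of size $s$. If $\psi^*(I,J)<s$, then $|J'\cap R|-|I'\cap K|>\beta$. By Markov's inequality this has probability at most $(2/3)^\beta\le e^{-\beta/7}$.

Next take $s=\varphi(J)\le N$, and fix $J'\subseteq J$ of size $s$. If $\varphi^*(J)<s$, then $|J'\cap R|>\beta$. This has probability at most $e^{\beta/4}(2/3)^\beta\le e^{-\beta/7}$. ∎

Each lower bound uses a *plain* instance containing at most $n$ copies of $\varphi$ and $\psi$. Its random *planted* version replaces them by starred functions satisfying the hypotheses of Lemma 6. Lists and arcs have weight $N$, so a labeling of cost below $N/2$ violates none of them. We pad instances to exactly $n$ elements with elements that affect no cost.

Fix an algorithm making at most $n^C$ queries, and set $\beta=\lceil7(C+2)\ln n\rceil$.

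**Lemma 7.** *If the plain instance has optimum at least $N/2$, then with probability $1-o(1)$ the algorithm's output on the planted instance costs at least $N/2$.*

*Proof.* Fix the algorithm's random bits and run it on the plain instance. Append the $2k$ queries that evaluate its output. By Lemma 6 and a union bound, the planted instance answers some query differently with probability at most $(n^C+2k)ne^{-\beta/7}=o(1)$. Otherwise the execution, the output and its cost are the same on both instances. ∎

No independence between different starred functions is needed here.

### 2.3 Lower Bounds in the Value Oracle Model

**Theorem 8.** *Suppose that $a,b,c$ are distinct labels with $a\not\preceq c$ and $b\not\preceq c$. Then $\Omega(\sqrt{n/\log n})$ is necessary for monotone assignment costs. If $c\parallel a$ and $c\parallel b$, it is necessary for modular assignment costs as well.*

The second statement applies to type II, with $c=z$ and $a,b\in Q$. The first applies to every non-flat preorder of type I. Indeed, such a preorder has a label $c$ below all others, and at least two labels are not equivalent to $c$.

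*Proof.* A *switched path* has vertices $v_0,\dots,v_D$ and switches $u_1,\dots,u_D$. The lists of $v_0$ and $v_D$ are $\{a\}$ and $\{b\}$. The other $v_i$ have list $\{a,b\}$, and the switches have list $\{a,b,c\}$. Switch $u_i$ has arcs of both types $a$ and $b$ to both $v_{i-1}$ and $v_i$.

A switch not labeled $c$ forces its two neighbors to agree, so some switch must be labeled $c$. Conversely, any one switch can be the only such switch: use label $a$ before it and $b$ after it.

Take $N=\lfloor\beta D/2\rfloor$ disjoint switched paths, and let $Y$ be the set of all switches. Add $\varphi(A\cap Y)$ to $g_c$. Under the stronger hypothesis, use it as a term of type $c$ instead; neither $a$ nor $b$ is then charged for it. The plain optimum is at least $N$.

Plant a set $R$ consisting of one uniformly random switch from each path. This set is $(1/D)$-sparse, and the planted optimum is at most $\beta$. The instance has $\Theta(\beta D^2)$ elements. By Lemma 7, the ratio is $\Omega(N/\beta)=\Omega(D)=\Omega(\sqrt{n/\log n})$. ∎

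**Theorem 9.** *In type III, $\Omega(n/\log^3n)$ is necessary, even for modular assignment costs.*

*Proof.* By Proposition 20 there are labels $z\parallel q$ and a label $a$ strictly above $q$. Note that $a\not\preceq z$. All lists will be subsets of $\{z,q,a\}$. Among these three labels:

- terms of type $a$ are charged only to $a$;
- terms of type $q$ are charged to $q$ and $a$;
- terms of type $z$ are charged to $z$ and possibly to $a$.

Call a vertex *true* if its label is $a$, and *false* otherwise.

*An AND gate.* Let $x$ have a list contained in $\{q,a\}$. Give it two *children*, $y$ with list $\{z,a\}$ and $y'$ with list $\{q,a\}$. Add a vertex $u$ with list $\{z,q,a\}$, an arc $(u,y)$ of type $z$, and arcs $(u,y')$ and $(u,x)$ of type $q$.

If both children are true, then $u$ cannot have label $z$. It therefore agrees with $y'$ and $x$, and so $x$ is true. Conversely, any truth values with $x=y\wedge y'$ extend to $u$ at no cost. Give $u$ label $z$ if $y$ is false, and otherwise the common label of $y'$ and $x$.

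*The plain instance.* Let $d=\lceil\log_{4/3}N\rceil$. Take disjoint sets $X_0,\dots,X_d$ of size $N$. The vertices of $X_0$ have list $\{q\}$, and the others have list $\{q,a\}$. For $1\le t\le d$, attach a gate to every vertex of $X_{t-1}$, and let $Y_t$ be the set of the $2N$ new children. Add the term $\psi(A\cap X_t,\,Y_t\setminus A)$ of type $a$. Finally, charge $1$ for each vertex of $X_d$ labeled $q$.

Suppose that a labeling costs less than $N/2$. We claim that more than half of every $X_t$ is false. This holds for $X_0$. If it holds for $X_{t-1}$, the gates force more than $N/2$ vertices of $Y_t$ to be false. Since the $t$-th term costs less than $N/2$, fewer than $N/2$ vertices of $X_t$ are true. For $t=d$, the claim makes the assignment cost exceed $N/2$, a contradiction.

*The planted instance.* Put $p_t=(3/4)^t$. Choose $K_t\subseteq X_t$ by including each element with probability $p_t$, all choices being independent; thus $K_0=X_0$. Let $R_t\subseteq Y_t$ contain one uniformly random child of every vertex of $K_{t-1}$. Then $R_t$ is $(p_{t-1}/2)$-sparse, and $K_t$ is a companion of $R_t$. Use this pair in the $t$-th term.

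Declare exactly the vertices of the sets $K_t$ and $R_t$ false among all the $X_t$ and $Y_t$. Every gate satisfies $x=y\wedge y'$, so this extends to a labeling of cost at most $d\beta+|K_d|$. As $\mathbb E|K_d|\le1$, the planted optimum is $O(\log^2n)$ with probability at least $0.9$.

The instance has $\Theta(N\log N)$ elements. Lemma 7 now gives the ratio $\Omega(N/\log^2n)=\Omega(n/\log^3n)$. ∎

Combining the two mechanisms gives an intermediate exponent.

**Theorem 10.** *In type II with a lower label, $\Omega((n/\log n)^{2/3})$ is necessary for monotone assignment costs.*

*Proof.* Let $c$ be a lower label, and let $q,q'\in Q$ be distinct. Neither $z$ nor $q$ is $\preceq c$, because $z\parallel q$. Set $N=\lfloor\beta D^2/3\rfloor$.

Take $N$ switched paths as in Theorem 8, with $(q,q',z)$ in place of $(a,b,c)$. Let $Y$ be the set of switches. Add a set $X$ of $N$ vertices with list $\{z,q\}$, and the term $\psi(X\setminus A,\,A\cap Y)$ of type $z$.

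For each $x\in X$, put $v_0=x$ and create new vertices $v_1,\dots,v_D$ and $w_1,\dots,w_D$. The list of $v_D$ is $\{q\}$, the other $v_i$ have list $\{z,q\}$, and the $w_i$ have list $\{z,q,c\}$. Add arcs $(w_i,v_{i-1})$ of type $q$ and $(w_i,v_i)$ of type $z$. Let $W$ be the set of all the $w_i$, and add $\varphi(A\cap W)$ to $g_c$.

If $v_{i-1}$ has label $z$, then either $w_i$ has label $c$, or both $w_i$ and $v_i$ have label $z$. Hence labeling $x$ by $z$ forces label $c$ on one of its $w_i$. Any single $w_i$ will do, with label $z$ before it and $q$ after it. If $x$ has label $q$, all of its new vertices may take label $q$.

Suppose that a labeling of the plain instance costs less than $N/2$. At least $N$ switches have label $z$, so the $\psi$ term forces label $z$ on more than half of $X$. Then $g_c$ exceeds $N/2$, a contradiction.

For the planted instance, let $R$ contain one random switch from each path. It is $(1/D)$-sparse; let $K\subseteq X$ be its companion. Let $R'\subseteq W$ contain one random $w_i$ for each $x\in K$. Then $R'$ is $p$-sparse for $p=3/(2D^2)$, and $pN\le\beta/2$. Plant $(R,K)$ in $\psi$ and $R'$ in $\varphi$.

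The planted optimum is at most $2\beta$, and there are $\Theta(\beta D^3)$ elements. By Lemma 7, the ratio is $\Omega(D^2)=\Omega((n/\log n)^{2/3})$. ∎

## 3 Ordered MSCA Algorithms

### 3.1 A Linear Approximation by Propagation

**Theorem 11.** *If removing one label leaves a chain, there is a deterministic $kn$-approximation for monotone assignment costs. Its running time is polynomial in $n$ and $k$.*

*Proof.* Number the labels so that $2\preceq3\preceq\dots\preceq k$. Maintain a labeling $\lambda$, initially equal to $1$ everywhere, and write $U_j=\{v:\lambda(v)\ge j\}$. For each $v$, use submodular minimization [8] to find

- a set $B_v$ minimizing $f_{\lambda(v)}(B)$ subject to $v\in B$ and $B\cap U_{\lambda(v)+1}=\emptyset$;
- for each $j>\lambda(v)$, a set $W_{v,j}$ minimizing $h_j(W)$ subject to $U_j\subseteq W$ and $v\notin W$.

The *score* of $v$ is the largest of these minima. Pick a vertex of maximum score. Stop if its label is $k$; otherwise raise its label by one and repeat. Output the cheapest labeling encountered.

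Let $\ell^*$ be optimal, with classes $A_i^*$. Suppose that $\lambda\le\ell^*$ pointwise and that $\lambda(v)=\ell^*(v)$. Then $A^*_{\lambda(v)}$ is a candidate for $B_v$. For $j>\lambda(v)$, the set $\bigcup_{i\ge j}A_i^*$ is a candidate for $W_{v,j}$. Since $j\ge2$,
$$h_j\Big(\bigcup_{i\ge j}A^*_i\Big)\le\sum_{i\ge j}h_j(A^*_i)\le\sum_{i\ge j}h_i(A_i^*)\le\mathrm{OPT}.$$
Thus $v$ has score at most OPT.

Consequently, as long as the maximum score exceeds OPT, the algorithm continues and preserves $\lambda\le\ell^*$. It must therefore reach a labeling in which all scores are at most OPT. For that labeling,
$$\lambda^{-1}(j)=\Big(\bigcup_{\lambda(v)=j}B_v\Big)\cap\bigcap_{\lambda(v)<j}W_{v,j}.$$
At most $n$ sets occur on the right. By Proposition 17, $f_j(\lambda^{-1}(j))\le n\cdot\mathrm{OPT}$. ∎

### 3.2 Rounding to the Lowest Pivotal Label

For $y\in\mathbb R_+^V$, write $\{y>t\}=\{v:y(v)>t\}$. The Lovász extension of $f$ is $\hat f(y)=\int_0^\infty f(\{y>t\})\,dt$. It is positively homogeneous and, for submodular $f$, subadditive [12]. The following relaxation can be solved in polynomial time, also with prescribed coordinates set to zero [1, 8].

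**LE-Rel.**
$$\min\ \sum_{i=1}^k\hat f_i(x_i)\quad\text{subject to}\quad x_1+\dots+x_k=\mathbf 1,\quad x_i\in\mathbb R_+^V.$$

We write $x_S=\sum_{i\in S}x_i$ and $H(x)=\sum_i\hat h_i(x_i)$.

**Lemma 12.** *Let $k\ge2$, and suppose that $h_j\le h_i$ whenever $j\le k-2$ and $j<i$. Given a feasible $x$ and a uniformly random $t\in(0,1)$, one can compute a partition $A_1,\dots,A_k$ such that*

1. *$A_k=\{x_k>t\}$ and $A_{k-1}=\{x_{k-1}\ge1-t\}$;*
2. *$\Pr[v\in A_i]\le2^kx_i(v)$ for all $v$ and $i$;*
3. *$\mathbb E\sum_ih_i(A_i)\le2^{k+1}H(x)$.*

*Proof.* Let $M=[k-2]$ and $M_j=\{j,\dots,k-2\}$. For $T\subseteq M$, define
$$L_T=\{x_T+x_k>t\},\qquad R_T=\{x_T+x_{k-1}\ge1-t\}.$$
Both sets increase with $T$, and $R_{M\setminus T}=V\setminus L_T$.

Call $j\in M$ *pivotal* for $v$ if $v\in L_{T\cup\{j\}}\setminus L_T$ for some $T$. Give $v$ its smallest pivotal label. If there is none, then $v$ belongs either to all the $L_T$ or to none of them. Give it label $k$ in the first case and $k-1$ in the second. Part 1 follows.

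Fix $j\in M$, and let $U_j$ be the set of vertices with no pivotal label in $[j-1]$. By monotonicity, $v\notin U_j$ exactly when $v\in L_{T\cup[j-1]}\setminus L_T$ for some $T\subseteq M_j$. The complement of $L_{T\cup[j-1]}$ is $R_{M_j\setminus T}$, so
$$U_j=\bigcap_{T\subseteq M_j}\big(L_T\cup R_{M_j\setminus T}\big).\tag{1}$$
For $v\in U_j$, membership in $L_T$ depends only on $T\cap M_j$. Therefore
$$A_j=U_j\cap\bigcup_{T\subseteq M_{j+1}}\big(L_{T\cup\{j\}}\cap R_{M_j\setminus T}\big).\tag{2}$$

If $v\in A_j$, then $v\in L_{T\cup\{j\}}\setminus L_T$ for some $T\subseteq M_{j+1}$. Each of these $2^{k-2-j}$ events has probability $x_j(v)$. Together with part 1, this proves part 2.

Equations (1) and (2) express $A_j$ by unions and intersections of $6\cdot2^{k-2-j}$ sets, each of the form $L_T$ or $R_T$ with $T\subseteq M_j$. Crucially, they use no complements and no label smaller than $j$. For such $T$,
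$$\mathbb E\,h_j(L_T)=\hat h_j(x_T+x_k)\le\sum_{i\in T\cup\{k\}}\hat h_j(x_i)\le H(x),$$
and likewise for $R_T$. Proposition 17 gives $\mathbb E\,h_j(A_j)\le6\cdot2^{k-2-j}H(x)$. By part 1, labels $k-1$ and $k$ together contribute at most $H(x)$. Summing proves part 3. ∎

For monotone assignment costs we need one preparatory step. Theorem 11 either finds a labeling of cost zero or confines OPT to within a factor $kn$. By trying logarithmically many values and keeping the best result, we may assume that we know $\tau\in[\mathrm{OPT},2\,\mathrm{OPT}]$. The *pruned relaxation* sets $x_i(v)=0$ whenever $g_i(\{v\})>\tau$. An optimal labeling remains feasible for it.

**Theorem 13.** *Type I has a $2^{k+1}$-approximation for modular assignment costs, and an $O(\sqrt n)$-approximation for monotone assignment costs.*

*Proof.* Number the labels so that Lemma 12 applies, and round an optimal solution of the pruned relaxation. Part 3 bounds the separation costs. If $g_i$ is modular, part 2 gives $\mathbb E\,g_i(A_i)\le2^k\hat g_i(x_i)$, so the total is at most $2^{k+1}$ times the value of the relaxation. In general, Proposition 19 with $y=2^kx_i$ gives $\mathbb E\,g_i(A_i)=O(\sqrt n)\,\tau$. ∎

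### 3.3 Type II

The algorithm first divides most elements among the labels of $Q$. It then moves the leftover elements out of $Q$ by combining about $\sqrt n$ cheap labelings.

**Theorem 14.** *Type II has an $O(n^{3/4})$-approximation for monotone assignment costs. The ratio is $O(\sqrt n)$ if the assignment costs are modular or there are no lower labels.*

*Proof.* Let $1\preceq\dots\preceq p$ be the lower labels, and let $h_Q$ be the common separation cost of $Q$. Call $v$ *movable* if the pruned relaxation has a solution $x^v$ of value at most $\tau$ with $x^v_Q(v)=0$. An optimal labeling gives every other vertex a label in $Q$. Hence we can find a solution $x$ of value at most $\tau$ such that $r=\mathbf 1-x_Q$ vanishes on all non-movable vertices.

*Step 1: rounding inside $Q$.* Apply Lemma 12 to the labels of $Q$ together with a new lowest label $0$, which has separation cost zero and fractional vector $r$. Call the resulting classes $B_0$ and $B_i$ for $i\in Q$. Put
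$$C=\{v\in B_0:r(v)<n^{-1/2}\}.$$
By part 2 of the lemma, $\mathbb E|C|\le2^k\sqrt n$, and almost surely every vertex of $C$ is movable.

*Step 2: coarse labelings.* Merge $Q$ into a single label $*$ with separation cost $h_Q$. A fractional solution becomes one for the merged labels by adding its coordinates in $Q$, and this does not increase $H$. Lemma 12 applies to the labels $1,\dots,p,z,*$, in this order.

For every $v\in C$, round $x^v$ with a fresh threshold to obtain a labeling $\ell^v$. By part 1, $\ell^v(v)\ne*$. Also round $x$ with a fresh threshold conditioned on $t>1-n^{-1/2}$, obtaining $\ell^0$. The conditioning multiplies the bounds of the lemma by at most $\sqrt n$. In return, $\ell^0$ uses $*$ only on vertices with $r(v)<n^{-1/2}$.

Thus every vertex of $B_0$ avoids $*$ in at least one of the labelings $\ell^s$, $s\in\{0\}\cup C$. Let $A_i^s$ denote their classes, and let $\Sigma$ be the sum of all their separation costs. Then $\mathbb E\,\Sigma=O(\sqrt n)\,\tau$.

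*Step 3: combining.* Take the pointwise minimum of the $\ell^s$ in the order $z<1<\dots<p<*$. Let $U=\bigcap_sA_*^s$ be the class of $*$. It is disjoint from $B_0$, so the sets $A_i=U\cap B_i$ for $i\in Q$ partition it. The other classes are
$$A_z=\bigcup_sA_z^s,\qquad A_j=\Big(\bigcup_sA^s_j\Big)\cap\bigcap_s\big(A^s_j\cup\dots\cup A^s_p\cup A^s_*\big)\quad(j\le p).$$
We output this partition.

*Separation costs.* By Proposition 17 and the order on the separation costs,
$$h_z(A_z)\le\Sigma,\qquad h_j(A_j)\le2\Sigma\ \ (j\le p),\qquad h_Q(A_i)\le h_Q(B_i)+\Sigma\ \ (i\in Q).$$
The expected total is $O(\sqrt n)\,\tau$.

*Assignment costs.* For $i\in Q$ we have $\Pr[u\in A_i]\le2^kx_i(u)$, so Proposition 19 gives expected cost $O(\sqrt n)\,\tau$. Each $A^s_z$ is a random level set of a fractional vector for $z$. By subadditivity,
$$\mathbb E\,g_z(A_z)\le(\sqrt n+\mathbb E|C|)\,\tau=O(\sqrt n)\,\tau.$$
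Finally, for a lower label $j$ we have $\Pr[u\in A_j]\le y(u)$, where
$$y=2^k\Big(\sqrt n\,x_j+\sum_{v\text{ movable}}\Pr[v\in C]\,x^v_j\Big)\quad\text{satisfies}\quad\hat g_j(y)=O(\sqrt n)\,\tau.$$
If $g_j$ is modular, then $\mathbb E\,g_j(A_j)\le\hat g_j(y)$. Otherwise Proposition 19 gives $O(n^{3/4})\,\tau$. ∎

### 3.4 Flat Preorders

**Theorem 15.** *A flat preorder has a $4k$-approximation for monotone assignment costs.*

*Proof.* Let $h_2=\dots=h_k=h\le h_1$, and let $x$ be optimal for LE-Rel. Put $y_i=\max\{x_i-\frac1{2k},0\}$ coordinatewise. Then $\sum_iy_i\ge\frac12$ everywhere.

Choose $t$ uniformly in $(0,\frac12)$. Set $W_i=\{y_1+\dots+y_i>t\}$ and $A_i=W_i\setminus W_{i-1}$. Since $W_0=\emptyset$ and $W_k=V$, the $A_i$ form a partition. Also $A_i\subseteq\{x_i>\frac1{2k}\}$, which gives $g_i(A_i)\le2k\,\hat g_i(x_i)$.

Splitting the defining integral at $\frac1{2k}$ shows that $\hat h(y_i)+\hat h(x_i-y_i)=\hat h(x_i)$, and similarly for $h_1$. Hence $\mathbb E\,h_1(A_1)\le2H(x)$ and $\mathbb E\,h(W_i)\le2H(x)$. Moreover,
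$$V\setminus W_{i-1}=\Big\{\sum_{j<i}(x_j-y_j)+\sum_{j\ge i}x_j\ge1-t\Big\},$$
so $\mathbb E\,h(V\setminus W_{i-1})\le2H(x)$. By Proposition 17, $\mathbb E\,h(A_i)\le4H(x)$ for $i\ge2$. Summing over the labels proves the theorem. ∎

Theorems 5, 8–11 and 13–15 together prove Theorems 1 and 2.

## 4 Chains and Colorings of the Simplex

The lower bound $k-1$ of [5, 13] counts the boundaries that an admissible coloring of the simplex must have. With nested separation costs, boundaries can be made to multiply. Each new label is forced to occupy a thin strip along every existing boundary, and each strip has two sides.

### 4.1 The Local Distribution LP

Consider the Min-CSP on $[k]$ whose cost functions are the unary indicators of the labels and, for each $j$, the binary function $(a,b)\mapsto\mathbf 1[a\ge j,\ b\ne a]$. The binary functions are the arcs of Section 2 for the order $1\preceq\dots\preceq k$. Every weighted instance of this Min-CSP is therefore an instance of the kind described in Theorem 3. For $j=1$, the binary function is the Not-Equal predicate.

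The Local Distribution LP chooses a distribution on labels for each vertex, and a joint distribution with these marginals for each constraint. It minimizes the expected cost. An arc $(u,v)$ of type $j$ has LP cost zero whenever
$$x_i(u)\le x_i(v)\quad\text{for all }i\ge j.\tag{3}$$
Indeed, put mass $x_i(u)$ on $(i,i)$ for each $i\ge j$, and couple the remaining mass arbitrarily.

We use the following theorem of Ene, Vondrák and Wu [6]. Suppose that a finite family of cost functions contains Not-Equal and has an instance with LP value $c>0$ and optimum $s$. Then, for every $\varepsilon>0$, its Min-CSP is Unique-Games-hard to approximate within $s/c-\varepsilon$.

### 4.2 Proof of Theorem 3

**The instance.** Let $m=k-2$, let $1/\eta$ be a positive integer, and put $K=2^k/\eta$. Define $\rho_m=1$ and $\rho_{s-1}=(K+1)\rho_s^2$ for $s=m,\dots,1$. Let $L$ be much larger than $\rho_0$.

For $0\le s\le m$, *layer $s$* consists of the vertices $(s,t)$ with integer $t$ and $0\le t\le L-\rho_1-\dots-\rho_s$. Their list is $\{k-1-s,\dots,k\}$. For $s\ge1$ we call $k-1-s$ the *new label* of the layer. The vertex $(s,t)$ has arcs of type $k-s$ to the vertices $(s-1,t')$ with $t\le t'\le t+\rho_s$. Thus it must either take the new label or agree with all of these vertices.

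Lists and arcs have weight $2^k$. There are two further kinds of assignment cost.

- In layer $0$, each of the first $\rho_0$ vertices pays $2^k$ for label $k$, and each of the last $\rho_0$ pays $2^k$ for label $k-1$.
- In layer $s$, each use of the new label costs $\eta/\rho_s$ if $1\le s<m$, and costs $1$ if $s=m$.

**The fractional solution.** Map $(s,t)$ to the point of the simplex with
$$x_k=\frac tL,\qquad x_{k-1}=\frac{L-\rho_1-\dots-\rho_s-t}L,\qquad x_{k-1-r}=\frac{\rho_r}L\quad(1\le r\le s).$$
This respects all lists, and every arc satisfies (3). Each layer $s\ge1$ has at most $L$ vertices, so the LP value is at most $1+k\eta+2^{k+1}\rho_0^2/L$. This bound can be made arbitrarily close to $1$. Theorem 3 therefore follows from the next statement.

**Proposition 16.** *Every labeling of this instance costs at least $2^{k-3}$.*

*Proof.* Suppose that a labeling costs less. Then it incurs no charge of weight $2^k$, and it uses the new label fewer than $K\rho_s$ times in each layer $s\ge1$.

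A *run* in layer $s$ is a monochromatic interval of $\rho_s$ positions. We show by induction that layer $s$ contains $2^s+1$ disjoint runs, with consecutive runs having different labels. For $s\ge1$, we also show that $2^{s-1}$ of them have the new label. The two ends of layer $0$ provide the base case.

Let $I$ be one of the runs in layer $s-1$. There are $\rho_{s-1}-\rho_s\ge K\rho_s^2$ consecutive positions $t$ with $[t,t+\rho_s]\subseteq I$. They contain $K\rho_s$ disjoint blocks of length $\rho_s$. In layer $s$, one of these blocks avoids the new label. By the arcs, it is a run with the label of $I$. Choose such a run for every $I$.

Now consider two consecutive chosen runs. Let $t$ be the last position of the first, and $t'$ the first position of the second. In layer $s-1$, the positions $t+\rho_s<t'$ have different labels. So some $u$ with $t+\rho_s\le u<t'$ has a label different from that of $u+1$.

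In layer $s$, each of the positions $u-\rho_s+1,\dots,u$ has arcs to both $(s-1,u)$ and $(s-1,u+1)$. These positions must all take the new label, and they form a run strictly between $t$ and $t'$. This inserts a new run into each of the $2^{s-1}$ gaps and completes the induction.

Layer $m$ therefore uses its new label at least $2^{m-1}=2^{k-3}$ times, at cost $1$ each. This is a contradiction. ∎

## A Basic Lemmas

**Proposition 17.** *Let $h$ be non-negative and submodular. If $A$ is given by a formula of unions and intersections with leaves $S_1,\dots,S_r$, then $h(A)\le\sum_ih(S_i)$. If moreover $f=g+h$ with $g$ monotone, then $f(B\cap W)\le f(B)+h(W)$.*

*Proof.* Submodularity and non-negativity bound each of $h(S\cup S')$ and $h(S\cap S')$ by $h(S)+h(S')$. The first claim follows by induction. The second also uses $g(B\cap W)\le g(B)$. ∎

**Proposition 18.** *Let $m_s(A)=b_s+\sum_{v\in A}w_s(v)$ for $s=1,\dots,r$, where $w_1\ge\dots\ge w_r$ coordinatewise. Then $\min_sm_s$ is submodular.*

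*Proof.* Let the minimum be attained at $s$ for $A$ and at $t$ for $B$. By symmetry, assume $s\le t$. Then
$$m_s(A\cap B)+m_t(A\cup B)=m_s(A)+m_t(B)+\sum_{v\in A\setminus B}(w_t(v)-w_s(v))\le m_s(A)+m_t(B).\qquad∎$$

**Proposition 19.** *Let $g$ be monotone submodular with $g(\emptyset)=0$. Let $y\in\mathbb R_+^V$ vanish wherever $g(\{v\})>\tau$. If a random set $A$ satisfies $\Pr[v\in A]\le y(v)$ for all $v$, then $\mathbb E\,g(A)\le2\sqrt{n\tau\,\hat g(y)}$.*

*Proof.* For every $\theta>0$,
$$g(A)\le g(\{y>\theta\})+\sum_{v\in A,\ y(v)\le\theta}g(\{v\}).$$
The first term is at most $\hat g(y)/\theta$ by monotonicity. The second has expectation at most $n\theta\tau$. Take the infimum over $\theta$. ∎

**Proposition 20.** *Every preorder of type III has an incomparable pair with a label strictly above one of its members.*

*Proof.* Suppose that removing $z$ leaves a chain, and that both members of every incomparable pair are maximal. Let $Q$ be the set of labels incomparable with $z$. If $Q=\emptyset$, the preorder is a chain and has type I.

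Otherwise the labels of $Q$ are maximal in the chain $[k]\setminus\{z\}$. They are therefore equivalent and lie above its other labels. Those other labels are comparable with the maximal label $z$, and hence are $\preceq z$. The preorder then has type I if $|Q|=1$, and type II if $|Q|\ge2$. ∎
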